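# The Exact Approximability of AUC Maximization with a Leaky ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for deep AUC maximization rely on a Polyak-Łojasiewicz (PL) condition for the pairwise square loss. The example given in its support by Liu et al. (2020) is a Leaky ReLU neuron on two zero-mean classes. We show that the condition fails in this example, and we determine what an efficient algorithm can guarantee instead. There is a curve $\Gamma$ such that, on any data set with optimal loss $P_*$, a semidefinite relaxation with Gaussian rounding attains loss $\Gamma(P_*)+\epsilon$. Improving on this at any point of the curve is NP-hard. For a neuron with slopes $1$ and $\lambda\in(0,1)$, the curve reaches the loss of a constant score exactly at

$$P_c=1-\Big(\frac{1-\lambda}{\sqrt{1+\lambda^2}+\sqrt2\,\lambda}\Big)^2 .$$

Below $P_c$, a constant score can be beaten by a fixed margin in polynomial time. Above $P_c$ this is NP-hard, even when the two classes have mean zero and the same well-conditioned covariance.

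## 1 Introduction

The area under the ROC curve (AUC) is a standard criterion for classification with imbalanced data. It is usually optimized through a pairwise surrogate loss. The square loss is a popular choice because it has a saddle-point form that can be handled one example at a time (Ying et al., 2016). With a neural network as the score, the objective is non-convex, and Liu et al. (2020) obtain fast global convergence by assuming that it satisfies the PL condition.

To support this assumption, they consider a Leaky ReLU neuron. Their Theorem 4 states that the PL condition holds whenever both classes have mean zero, with a constant given by the slopes and the class covariances. This setting is appealing because a linear model gains nothing in it under the square loss, so any gain is due to the activation. However, the statement fails already for Gaussian classes in the plane (Proposition 1). That alone does not make the problem hard: principal component analysis also has suboptimal stationary points. We therefore ask:

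**What loss can a polynomial-time algorithm guarantee for AUC maximization with a Leaky ReLU neuron, and does it help that the classes have mean zero?**

We answer this for every value of the optimal loss $P_*$. A constant score has loss $1$, which serves as the baseline. Our contributions are as follows.

- We give a randomized polynomial-time algorithm that attains loss $\Gamma(P_*)+\epsilon$ on arbitrary data. The curve $\Gamma$ is defined by an extremal problem for real random variables.
- We prove that it is NP-hard to improve on $\Gamma$ at any point. The Unique Games Conjecture is not needed.
- We prove that $\Gamma(\gamma)<1$ if and only if $\gamma<P_c$.
- We show that zero means do not move this threshold. Neither does allowing the learner a bias, or a deep network with bounded first-layer width and bounded Lipschitz constant.

For example, take the common slope $\lambda=0.01$. If some neuron has loss $0.047$, our algorithm beats the baseline by a fixed margin. If we only know that some neuron has loss $0.048$, it is NP-hard to find one with loss $0.999$.

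## 2 Related Work

**AUC Maximization under the PL Condition.** The analysis of Liu et al. (2020) was extended by Guo et al. (2023), and Yang & Ying (2022) survey the area. These convergence results take the PL condition as a hypothesis. It is understood that the condition does not hold globally for standard networks (Karimi et al., 2026), and that a single neuron can have many local minima (Auer et al., 1995). These observations do not determine what an efficient algorithm can achieve.

**Training a Single Neuron.** The closest results concern the pointwise square loss. For strictly increasing activations, Frei et al. (2020) obtain a constant-factor approximation by gradient descent. Gollakota et al. (2023) obtain a factor equal to the ratio of the extreme slopes, here $1/\lambda$. For the ReLU, constant-factor approximation is hard (Goel et al., 2021; Diakonikolas et al., 2022). We know of no matching upper and lower bounds for a Leaky ReLU, under either the pointwise or the pairwise loss.

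**Optimal Semidefinite Relaxations.** Raghavendra (2008) showed that a relaxed solution that rounds badly can itself serve as a hardness gadget. His theorem concerns constraint satisfaction and assumes the Unique Games Conjecture. Guruswami et al. (2016) and Briët et al. (2017) avoid that conjecture for several norm problems, by combining Smooth Label Cover with a linear subspace and a central limit theorem. We use both ideas, and our Lemma 3 is the decoding argument of the latter two papers. Gaussian rounding is classical (e.g., Nesterov, 1998), and our cone constraints are perspective constraints (Günlük & Linderoth, 2010). What we add is a relaxation and a rounding that match the reduction exactly for this learning problem, together with the computation of the threshold.

## 3 Preliminaries and Notations

Fix a rational $\lambda\in(0,1)$ and let $\sigma(z)=\max(z,\lambda z)$. Other pairs of distinct positive slopes reduce to this form by rescaling and, if necessary, exchanging the classes. For every square-integrable $X$,

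$$\lambda^2\operatorname{Var}X\le \operatorname{Var}\sigma(X)\le\operatorname{Var}X. \tag{1}$$

A data set consists of points $\mathbf x_i\in\mathbb Q^d$ with labels $y_i\in\{-1,+1\}$, for $i=1,\dots,n$. Let $\mathbf x_+$ and $\mathbf x_-$ be independent uniform draws from the two classes. The problem is

$$P_*=\min_{\mathbf w\in\mathbb R^d}P(\mathbf w),\qquad P(\mathbf w)=\mathbb E\big(1-\sigma(\mathbf w^\top\mathbf x_+)+\sigma(\mathbf w^\top\mathbf x_-)\big)^2 .$$

Note that $P(\mathbf 0)=1$, and that the AUC of the neuron is at least $1-P(\mathbf w)$. Besides $P_c$, we use the constants

$$P_0=\frac{4\lambda}{(1+\lambda)^2},\qquad \theta=\sqrt{1/P_c-1}=\frac{1-\lambda}{\sqrt{2\lambda\big(1+\lambda+\sqrt{2+2\lambda^2}\big)}} .$$

For a pair $Z=(Z_+,Z_-)$ of independent square-integrable random variables, define

$$\begin{aligned}
\Delta[Z]&=\mathbb E\sigma(Z_+)-\mathbb E\sigma(Z_-), & V[Z]&=\operatorname{Var}\sigma(Z_+)+\operatorname{Var}\sigma(Z_-),\\
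P[Z]&=\mathbb E(1-\sigma(Z_+)+\sigma(Z_-))^2, & Q[Z,b]&=\mathbb E(\sigma(Z_+)-b-1)^2+\mathbb E(\sigma(Z_-)-b)^2 .
\end{aligned}$$

We write $Q(\mathbf w,b)$ when $Z_\pm=\mathbf w^\top\mathbf x_\pm$. Let $J[Z]=\max(\Delta[Z],0)/\sqrt{V[Z]}\in[0,\infty]$, with $0/0=0$, and let $\rho(u)=u/(1+u)$.

**Lemma 1.** *For every pair $Z$,*

$$\min_{c\ge0}P[cZ]=\frac1{1+J[Z]^2},\qquad \min_{c\ge0,\ b\in\mathbb R}Q[cZ,b]=\rho\Big(\min_{c\ge0}P[cZ]\Big).$$

**Remark:** This is the classical link between Fisher's ratio and least squares. It lets us work with $Q$, which is additive over examples.

**Warmup.** We first check that the PL condition fails, even in the Gaussian case singled out by Liu et al. (2020).

**Proposition 1.** *If $\mathbf x_+\sim N(0,\operatorname{diag}(9,4))$ and $\mathbf x_-\sim N(0,I_2)$, then $P$ is smooth near a stationary point that is not a global minimizer. Hence $P$ satisfies the PL condition with no positive constant.*

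**Remark:** The proof of their Theorem 4 writes $\sigma(\mathbf w^\top\mathbf x)=a\,\mathbf w^\top\mathbf x$ and then uses the same slope $a$ at the minimizer. The slope depends on $\mathbf w$, so this step is not valid.

## 4 Algorithms and Theoretical Analysis

We first define $\Gamma$ and locate its threshold. We then show that $\Gamma$ is attained and cannot be improved. All proofs are in the Appendix.

### 4.1 The Approximation Curve

A *template* consists of two independent pairs $(I_+,Z_+)$ and $(I_-,Z_-)$, each taking finitely many rational values with rational probabilities. We call $I_\pm$ the *type* and denote the template by $Z$. Let $m_\pm$ and $s_\pm$ be the conditional mean and standard deviation of $Z_\pm$ given $I_\pm$. With independent standard Gaussians $G_\pm$, put

$$Z^{\alpha,\beta}_\pm=\alpha m_\pm+\beta s_\pm G_\pm,\qquad \widetilde P[Z]=\inf_{\alpha,\beta\in\mathbb R}P[Z^{\alpha,\beta}]\le1 .$$

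Informally, a type is a data point, and $Z_\pm$ is its pre-activation under a fictitious random weight vector. Only the first two moments of that vector exist, and $Z^{\alpha,\beta}$ is what a Gaussian vector can reproduce from them. Define $\Gamma(0)=0$ and

$$\Gamma(\gamma)=\sup\{\widetilde P[Z]:\ Z\text{ is a template with }P[Z]<\gamma\},\qquad\gamma>0 .$$

The threshold comes from the following bound on the gap in Jensen's inequality.

**Lemma 2.** *Let $A,B\ge0$ satisfy $4\lambda(A+\lambda B)(A+B)=(1-\lambda)^2$. For every square-integrable $X$,*

$$0\le\mathbb E\sigma(X)-\sigma(\mathbb EX)\le A\sqrt{\operatorname{Var}\sigma(X)}+\lambda B\sqrt{\operatorname{Var}X}.$$

**Theorem 1.** *The function $\Gamma$ is nondecreasing and $(4/P_0)$-Lipschitz, and $\Gamma(\gamma)\le\gamma/P_0$. For $\gamma\ge P_c$ we have $\Gamma(\gamma)=1$. For $0<\gamma<P_c$,*

$$\frac{1+P_c}{2P_c}\,\gamma\ \le\ \Gamma(\gamma)\ \le\ \Big[1+\frac{\lambda^2}{2}\Big(\sqrt{1/\gamma-1}-\theta\Big)^2\Big]^{-1}<1 .$$

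**Remark:** The extremal templates at $P_c$ are pairs of two-point laws with mean $0$ and variance $1$. The negative class places almost all of its variance on a rare negative value, where the activation shrinks it by the factor $\lambda^2$.

### 4.2 Semidefinite Relaxation with Gaussian Rounding

On each cell of the arrangement of hyperplanes $\mathbf w^\top\mathbf x_i=0$, the function $Q(\mathbf w,b)$ is a nonnegative quadratic with rational coefficients. It therefore has a global minimizer of polynomial bit length (Vavasis, 1990). Let $D\ge2d$ be an a priori bound on the norm of this minimizer, with $\log D$ polynomial in the input size.

Let $\omega_i$ be the reciprocal of the size of the class of example $i$. Given $b$, put $t_i=b+\mathbb I_{[y_i=1]}$ and consider the semidefinite program

$$\begin{aligned}
\min\quad&\sum_i\omega_i\big[q_i+\lambda^2q_i'-2t_i(a_i-\lambda a_i')+t_i^2\big]\\
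\text{s.t.}\quad&a_i-a_i'=\mathbf x_i^\top\mathbf u,\qquad q_i+q_i'=\mathbf x_i^\top U\mathbf x_i,\qquad U\succeq\mathbf u\mathbf u^\top,\qquad\operatorname{tr}U\le D^2,\\
&a_i^2\le p_iq_i,\qquad (a_i')^2\le(1-p_i)q_i',\qquad a_i,a_i',q_i,q_i'\ge0,\qquad0\le p_i\le1 .
\end{aligned}\tag{2}$$

Here $(a_i,q_i)$ and $(a_i',q_i')$ represent the first two moments of the positive and negative parts of $\mathbf w^\top\mathbf x_i$. If $\mathbf x_i=\mathbf 0$, we fix them at zero and drop their constraints.

> **Algorithm 1: Semidefinite Relaxation with Gaussian Rounding**
>
> 1. Set $\eta=1/\lceil200/(P_0\epsilon)\rceil$ and $\mathcal B=\{j\eta:|j|\le1/\eta\}\cup\{\pm(1+\eta)^j:0\le j\le\log_{1+\eta}D\}$, with $j$ an integer.
> 2. For each $b\in\mathcal B$:
>    - Compute a rational, strictly feasible solution of (2) whose value is within $\eta$ of the optimum.
>    - Repeat $10/\eta$ times: draw $\boldsymbol\xi\sim N(0,U-\mathbf u\mathbf u^\top)$ and minimize $P$ over $\operatorname{span}\{\mathbf u,\boldsymbol\xi\}$.
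> 3. Return the best vector $\widehat{\mathbf w}$ found.

**Theorem 2.** *For every data set and $\epsilon\in(0,1)$, Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. With probability at least $0.99$,*

$$P(\widehat{\mathbf w})\le\Gamma(P_*)+\epsilon .$$

**Remark:** The algorithm does not need to know $\Gamma$ or $P_*$. By Theorem 1, it attains loss $P_*/P_0+\epsilon$. If $P_*<P_c$, it beats the baseline by a margin that depends only on $P_*$ and $\lambda$.

### 4.3 A Matching Lower Bound

We reduce from Smooth Label Cover. An instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{eu},\pi_{ev}:[K]\to[K']$ for each edge $e=uv$. A labeling $\ell:\mathcal V\to[K]$ satisfies $e$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following result.

**Fact** (Guruswami et al., 2016; see also Briët et al., 2017). *For all $\zeta,\nu>0$ there are constants $K,K'$ and $t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

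1. *For each vertex $v$ and labels $j\ne j'$, at most a $\nu$ fraction of the edges $e$ at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.*
2. *Every fiber $\pi_{ev}^{-1}(l)$ has at most $t$ elements.*
3. *Every vertex set of density $\delta$ spans at least a $\delta^2/2$ fraction of the edges.*

Let $\mathcal H$ be the subspace of vectors $\mathbf w=(\mathbf w_v)_{v\in\mathcal V}$, with $\mathbf w_v\in\mathbb R^K$, that satisfy

$$\sum_{j\in\pi_{eu}^{-1}(l)}w_{u,j}=\sum_{j\in\pi_{ev}^{-1}(l)}w_{v,j}\qquad\text{for all }e=uv\text{ and }l\in[K'].$$

**Lemma 3.** *For all $M,\delta>0$ there are $\zeta,\nu>0$ with the following property. In a NO instance, for every $\mathbf w\in\mathcal H$, less than a $\delta$ fraction of the vertices satisfy both $\|\mathbf w_v\|_2\le M$ and $\|\mathbf w_v\|_\infty\ge\delta$.*

**Theorem 3.** *Let $0<\gamma<\gamma'<\Gamma(\gamma)$. It is NP-hard to distinguish data sets with $P_*\le\gamma$ from data sets with $P_*\ge\gamma'$.*

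**Remark:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Algorithm 1 thus has the best possible worst-case guarantee at every value of $P_*$. Up to an arbitrarily small additive error, the optimal approximation ratio is $\sup_\gamma\Gamma(\gamma)/\gamma$, which lies in $[1/P_c,\,1/P_0]$.

### 4.4 Extensions

**Zero-mean classes and larger networks.** Let $\mathcal N_{k,L}$ consist of the convex combinations of functions $\psi(\mathbf w_1^\top\mathbf x,\dots,\mathbf w_k^\top\mathbf x)$, where $\psi$ is $L$-Lipschitz and $\mathbb E(\mathbf w_j^\top\mathbf x_+)^2\le1$ for each $j$. This class contains networks of any depth with $k$ normalized first-layer features and an $L$-Lipschitz remainder. It also contains one-hidden-layer Leaky ReLU networks of any width with normalized features and output weights of $\ell_1$ norm at most $L$.

**Theorem 4.** *Fix $k$, $L$, $\epsilon>0$ and $\gamma\in(P_c,1-\epsilon)$. Consider data sets whose two classes have mean zero and the same covariance matrix, with eigenvalues in $[1/2,2]$. It is NP-hard to distinguish the following cases.*

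- *$P_*\le\gamma$.*
- *Every neuron $\sigma(\mathbf w^\top\mathbf x+w_0)$ and every function in $\mathcal N_{k,L}$ has pairwise square loss at least $1-\epsilon$.*

**Remark:** These data sets satisfy the hypotheses of Theorem 4 of Liu et al. (2020), which would give them a PL constant of at least $2\lambda^2$. So under those hypotheses, no substitute for the PL condition can give polynomial-time global convergence unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Numerical Values

We ran no experiments. The table evaluates the formulas above.

| Slope $\lambda$ | $P_0$ | Threshold $P_c$ | Optimal approximation ratio |
|---|---|---|---|
| 0.01 | 0.0392 | 0.0471 | between 21.21 and 25.51 |
| 0.1 | 0.3306 | 0.3837 | between 2.60 and 3.03 |
| 0.2 | 0.5556 | 0.6228 | between 1.60 and 1.80 |
| 0.5 | 0.8889 | 0.9250 | between 1.08 and 1.13 |

As $\lambda\to0$, we have $P_0\sim4\lambda$ and $P_c\sim(2+2\sqrt2)\lambda$.

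## 6 Conclusion

We determined the worst-case approximability of the square AUC loss of a Leaky ReLU neuron. A semidefinite relaxation with Gaussian rounding is optimal at every level of the optimal loss. Beating a constant score becomes NP-hard at the explicit level $P_c$, with or without zero means. Our results concern the surrogate loss and a batch algorithm. We do not have a closed form for $\Gamma$ below $P_c$, and we do not know whether a stochastic first-order method can attain it.

## References

- P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS, 2022.
- S. Frei, Y. Cao, Q. Gu. Agnostic learning of a single neuron with gradient descent. NeurIPS, 2020.
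- S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.
- A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- O. Günlük, J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 2010.
- Z. Guo, Y. Yan, Z. Yuan, T. Yang. Fast objective & duality gap convergence for non-convex strongly-concave min-max problems with PL condition. *JMLR*, 2023.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.
- H. Karimi, J. Nutini, M. Schmidt. The Polyak-Łojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.
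- M. Liu, Z. Yuan, Y. Ying, T. Yang. Stochastic AUC maximization with deep neural networks. ICLR, 2020. arXiv:1908.10831.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
- S. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 1990.
- T. Yang, Y. Ying. AUC maximization in the era of big data and AI: a survey. arXiv:2203.15046, 2022.
- Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. NIPS, 2016.

## A Appendix

### A.1 Proof of Lemma 1

By independence and the positive homogeneity of $\sigma$,

$$P[cZ]=c^2V+(1-c\Delta)^2,\qquad\min_bQ[cZ,b]=c^2V+\tfrac12(1-c\Delta)^2,$$

where $V=V[Z]$ and $\Delta=\Delta[Z]$. The minima over $c\ge0$ are $1/(1+J^2)$ and $1/(2+J^2)$. The second is the image of the first under $\rho$. ∎

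We record two consequences for a template $Z$. The family $Z^{\alpha,\beta}$ is closed under scaling, so

$$\rho(\widetilde P[Z])=\inf_{\alpha,\beta,b}Q[Z^{\alpha,\beta},b]. \tag{3}$$

If $Q[Z,b]<\rho(\gamma)$, then $P[cZ]<\gamma$ for some rational $c>0$. Since $\widetilde P[cZ]=\widetilde P[Z]$, we get

$$Q[Z,b]<\rho(\gamma)\quad\Longrightarrow\quad\widetilde P[Z]\le\Gamma(\gamma). \tag{4}$$

### A.2 Proof of Proposition 1

For a standard Gaussian $G$, let $\kappa=\mathbb E\sigma(G)=(1-\lambda)/\sqrt{2\pi}$ and $\tau=\operatorname{Var}\sigma(G)$. With $u=\sqrt{9w_1^2+4w_2^2}$ and $v=\|\mathbf w\|$,

$$P(\mathbf w)=\tau(u^2+v^2)+(1-\kappa(u-v))^2 .$$

This function is smooth away from the origin and even in $w_1$. Its minimizer on the ray $\{c\,\mathbf e_2:c\ge0\}$ has $c>0$, so it is a stationary point of $P$. Its value is $5\tau/(5\tau+\kappa^2)$. The minimum on the ray through $\mathbf e_1$ is $5\tau/(5\tau+2\kappa^2)$, which is smaller. ∎

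### A.3 Proof of Lemma 2

Let $a=\mathbb E\max(X,0)$, $a'=\mathbb E\max(-X,0)$ and $\mu=\min(a,a')$. Then

$$\mathbb E\sigma(X)-\sigma(\mathbb EX)=a-\lambda a'-\sigma(a-a')=(1-\lambda)\mu\ge0 .$$

We may assume $\mu>0$, so that $p=\Pr(X>0)\in(0,1)$. The covariances of $\sigma(X)$ and $X$ with $\mathbb I_{[X>0]}$ are $(1-p)a+\lambda pa'$ and $(1-p)a+pa'$. With $r=\sqrt{(1-p)/p}$, the Cauchy–Schwarz inequality gives

$$\sqrt{\operatorname{Var}\sigma(X)}\ge\mu(r+\lambda/r),\qquad\sqrt{\operatorname{Var}X}\ge\mu(r+1/r).$$

The right-hand side of the lemma is therefore at least

$$\mu\big[(A+\lambda B)r+\lambda(A+B)/r\big]\ge2\mu\sqrt{\lambda(A+\lambda B)(A+B)}=(1-\lambda)\mu .\qquad∎$$

### A.4 Proof of Theorem 1

Monotonicity follows from the definition. For a template $Z$, let $h_\pm$ and $v_\pm$ be the conditional mean and variance of $\sigma(Z_\pm)$ given $I_\pm$.

**Step 1: $\Gamma(\gamma)\le\gamma/P_0$.** Apply Lemma 2 conditionally on the type, with $B=0$ and $A=\theta_0:=(1-\lambda)/(2\sqrt\lambda)$. Both gaps $h_\pm-\sigma(m_\pm)$ lie in $[0,\theta_0\sqrt{v_++v_-}]$. Hence

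$$\begin{aligned}
(1-\sigma(m_+)+\sigma(m_-))^2&\le\big(|1-h_++h_-|+\theta_0\sqrt{v_++v_-}\big)^2\\
&\le(1+\theta_0^2)\big[(1-h_++h_-)^2+v_++v_-\big].
\end{aligned}$$

Since $1+\theta_0^2=1/P_0$, taking expectations gives $P[Z^{1,0}]\le P[Z]/P_0$.

**Step 2: the upper bound below $P_c$.** Let $\mathbf e$ be the unit vector bisecting the angle between $(1,\lambda)$ and $(1,1)$. The product of its inner products with these two vectors is $\frac12\big(\sqrt{2+2\lambda^2}+1+\lambda\big)$. So $(A,B)=\theta\mathbf e$ satisfies the hypothesis of Lemma 2. Also $A\ge B$, so that hypothesis gives $(1-\lambda)^2\ge16\lambda^2B^2$. In particular $\lambda B\le\kappa=(1-\lambda)/\sqrt{2\pi}$.

Let $P[Z]<\gamma<P_c$. We may assume $\widetilde P[Z]>0$, and we write $\widetilde P[Z]=1/(1+\widetilde J^2)$ with $\widetilde J\ge0$. By Lemma 1,

$$J[Z]>\sqrt{1/\gamma-1},\qquad\Delta[Z^{\alpha,\beta}]\le\widetilde J\sqrt{V[Z^{\alpha,\beta}]}\quad\text{for all }\alpha,\beta .$$

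Moreover $V[Z]>0$, since otherwise $Z=Z^{1,0}$ and $\widetilde P[Z]=0$.

Use the upper bound of Lemma 2 for the positive class and the lower bound for the negative class. Since $\Delta[Z^{0,1}]=\kappa(\mathbb Es_+-\mathbb Es_-)$, we obtain

$$\begin{aligned}
\Delta[Z]&\le\Delta[Z^{1,0}]+A\,\mathbb E\sqrt{v_+}+\lambda B\,\mathbb Es_+\\
&=\Delta[Z^{1,0}]+\frac{\lambda B}{\kappa}\Delta[Z^{0,1}]+A\,\mathbb E\sqrt{v_+}+\lambda B\,\mathbb Es_- .
\end{aligned}$$

By the law of total variance and (1), we have $\mathbb E\sqrt{v_+}\le\sqrt{\operatorname{Var}\sigma(Z_+)}$ and $\lambda\,\mathbb Es_-\le\sqrt{\operatorname{Var}\sigma(Z_-)}$. As $A^2+B^2=\theta^2$, the last two terms sum to at most $\theta\sqrt{V[Z]}$. For the same reasons,

$$V[Z^{1,0}]+V[Z^{0,1}]\le\operatorname{Var}Z_++\operatorname{Var}Z_-\le V[Z]/\lambda^2 .$$

So the first two terms sum to at most $\widetilde J\sqrt{2V[Z]}/\lambda$. Thus $J[Z]\le\theta+\sqrt2\,\widetilde J/\lambda$, which gives the claimed bound.

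**Step 3: $\Gamma(\gamma)=1$ for $\gamma>P_c$.** For rational $r>0$, let $Y_r$ equal $r$ with probability $1/(1+r^2)$ and $-1/r$ otherwise. Then $Y_r$ has mean $0$ and variance $1$, and

$$\mathbb E\sigma(Y_r)=\frac{(1-\lambda)r}{1+r^2},\qquad\sqrt{\operatorname{Var}\sigma(Y_r)}=\frac{r^2+\lambda}{1+r^2}.$$

Take $Z=(Y_r,Y_{r'})$, with one type in each class. The two components of $Z^{\alpha,\beta}$ have the same law, so $\widetilde P[Z]=1$. On the other hand,

$$\lim_{r'\to0}J[Z]^2=\frac{(1-\lambda)^2}{(1+\lambda^2)r^2+2\lambda^2/r^2+2\lambda+2\lambda^2}.$$

The supremum of this expression over $r$ is $\theta^2$. By Lemma 1, suitable rational $r,r',c>0$ give $P[cZ]<\gamma$.

**Step 4: continuity and the lower bound.** Let $0<\gamma_1<\gamma_2$ and $P[Z]<\gamma_2$. By Lemma 1, there are rational $c>0$ and $b$ with $Q[cZ,b]<\rho(\gamma_2)$. Take a rational $\omega\in(0,\rho(\gamma_1)/\rho(\gamma_2)]$.

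Define a template $Z'$ as follows. In each class, with probability $\omega$, draw from $cZ$ together with its type. Otherwise use a new type, with the constant value $\sigma^{-1}(b+1)$ in the positive class and $\sigma^{-1}(b)$ in the negative class. Then $Q[Z',b]=\omega Q[cZ,b]<\rho(\gamma_1)$. Dropping the nonnegative contribution of the new types in (3) gives $\rho(\widetilde P[Z'])\ge\omega\rho(\widetilde P[Z])$. By (4), taking suprema over $Z$ and $\omega$,

$$\rho(\Gamma(\gamma_1))\ge\frac{\rho(\gamma_1)}{\rho(\gamma_2)}\,\rho(\Gamma(\gamma_2)). \tag{5}$$

We have $\rho(\gamma_1)/\rho(\gamma_2)\ge\gamma_1/\gamma_2$, and $\rho(\Gamma(\gamma_2))\le\gamma_2/P_0$ by Step 1. Hence

$$\rho(\Gamma(\gamma_2))-\rho(\Gamma(\gamma_1))\le(\gamma_2-\gamma_1)/P_0 .$$

Since $\rho'\ge1/4$ on $[0,1]$, the Lipschitz bound follows; at $0$ it follows from Step 1. In particular $\Gamma(P_c)=1$.

Finally, let $\gamma<P_c$ and $C=(1+P_c)/(2P_c)\ge1$. Taking $\gamma_2=P_c$ in (5) gives $\rho(\Gamma(\gamma))\ge C\rho(\gamma)\ge\rho(C\gamma)$. ∎

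### A.5 Proof of Theorem 2

**Running time.** The grid $\mathcal B$ has polynomial size. The feasible set of (2) is bounded and contains the strictly feasible point

$$\mathbf u=\mathbf 0,\quad U=I,\quad p_i=\tfrac12,\quad q_i=q_i'=\tfrac12\|\mathbf x_i\|_2^2,\quad a_i=a_i'=\tfrac14\|\mathbf x_i\|_\infty .$$

After the equalities are eliminated, it has inner and outer radii of polynomial bit length. The ellipsoid method, followed by a small step toward this point, gives the required solution in polynomial time (Grötschel et al., 1988). The sign pattern of $(\mathbf w^\top\mathbf x_i)_i$ divides a plane into $O(n)$ convex sectors. On each sector, minimizing $P$ is a convex quadratic program in two variables.

**The value of the relaxation.** Let $(\mathbf w_*,b_*)$ minimize $Q$ and have norm at most $D$. By Lemma 1, its value is $\rho(P_*)\le1/2$.

- If $|b_*|\le1$, take $\mathbf w=\mathbf w_*$ and $b\in\mathcal B$ within $\eta$ of $b_*$.
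- If $|b_*|>1$, take $(\mathbf w,b)=c(\mathbf w_*,b_*)$ with $c\in[1-\eta,1]$ and $b\in\mathcal B$.

In both cases the triangle inequality gives $\sqrt{Q(\mathbf w,b)}\le\sqrt{\rho(P_*)}+\sqrt2\eta$, so $Q(\mathbf w,b)\le\rho(P_*)+3\eta$.

Set $\mathbf u=\mathbf w$, $U=\mathbf w\mathbf w^\top$ and $p_i=\mathbb I_{[\mathbf w^\top\mathbf x_i>0]}$. Let $a_i,a_i'$ be the positive and negative parts of $\mathbf w^\top\mathbf x_i$, and let $q_i,q_i'$ be their squares. This is feasible for (2) with value $Q(\mathbf w,b)$. So the solution computed for this $b$ has value at most $\rho(P_*)+4\eta$. From now on we work with the computed solution.

**The solution is a template.** Let the type in each class be a uniformly random example $i$ of that class. Given $i$, let $Z_\pm$ equal $q_i/a_i$ with probability $a_i^2/q_i$, equal $-q_i'/a_i'$ with probability $(a_i')^2/q_i'$, and equal $0$ otherwise. If $\mathbf x_i=\mathbf 0$, let it be $0$. The constraints of (2) ensure that the two probabilities sum to at most $1$. The conditional mean and variance are

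$$m_i=\mathbf x_i^\top\mathbf u,\qquad s_i^2=\mathbf x_i^\top(U-\mathbf u\mathbf u^\top)\mathbf x_i,$$

and $Q[Z,b]$ equals the objective of (2). Since $\rho'\ge1/9$ on $[0,2]$, we have $Q[Z,b]<\rho(P_*+45\eta)$. By (4) and Theorem 1,

$$\widetilde P[Z]\le\Gamma(P_*)+180\eta/P_0 . \tag{6}$$

**Rounding.** By (3), there are $\alpha,\beta,b'$ with $\bar Q:=Q[Z^{\alpha,\beta},b']\le\rho(\widetilde P[Z])+\eta$. For every $i$, the variable $\mathbf x_i^\top(\alpha\mathbf u+\beta\boldsymbol\xi)$ has the law of $\alpha m_i+\beta s_iG$. Hence

$$\mathbb E_{\boldsymbol\xi}\,Q(\alpha\mathbf u+\beta\boldsymbol\xi,b')=\bar Q .$$

Finite precision adds at most $\eta$ to this mean. To see this, write $\boldsymbol\xi=\sum_j\sqrt{d_j}G_j\mathbf v_j$ using a rational $LDL^\top$ factorization. Round each coefficient symmetrically, with relative $L^2$ error at most $\lambda\eta/4$. The errors are independent and centered, and (1) gives $\lambda^2\beta^2\sum_i\omega_is_i^2\le\bar Q\le1$. So the square root of the mean changes by at most $\eta/4$.

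By Markov's inequality, each draw satisfies $Q(\alpha\mathbf u+\beta\boldsymbol\xi,b')\le\rho(\widetilde P[Z])+3\eta$ except with probability at most $1/(1+\eta)$. All $10/\eta$ draws fail with probability at most $e^{-5}<0.01$. For a successful draw, Lemma 1 and $\rho'\ge1/4$ on $[0,1]$ give a multiple of $\alpha\mathbf u+\beta\boldsymbol\xi$ with loss at most $\widetilde P[Z]+12\eta$. Together with (6), this gives $P(\widehat{\mathbf w})\le\Gamma(P_*)+192\eta/P_0\le\Gamma(P_*)+\epsilon$. ∎

### A.6 Proof of Lemma 3

Take $\zeta=\delta^6/(64M^4)$, which fixes $t$. Put $N=16t^2M^2/\delta^2$ and $\nu=\delta^2/(4N^2)$. Suppose that the set $S$ of vertices described in the lemma has density at least $\delta$.

For $v\in S$, the set $T_v=\{j:|w_{v,j}|\ge\delta/(4t)\}$ has at most $N$ elements. Call an edge $e=uv$ inside $S$ *good* if $\pi_{eu}$ is injective on $T_u$ and $\pi_{ev}$ is injective on $T_v$. By regularity and properties 1 and 3, the fraction of good edges is at least $\delta^2/2-N^2\nu=\delta^2/4$.

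Let $e=uv$ be good. Choose $j$ with $|w_{u,j}|\ge\delta$ and put $l=\pi_{eu}(j)$. The other elements of the fiber of $l$ lie outside $T_u$, so the fiber sum at $u$ has absolute value at least $3\delta/4$. Since $\mathbf w\in\mathcal H$, the same holds at $v$. The fiber at $v$ contains at most one element of $T_v$, and its other elements contribute at most $\delta/4$. It therefore contains some $j'$ with $|w_{v,j'}|\ge\delta/2$.

Label each $v\in S$ by a uniformly random element of $\{j:|w_{v,j}|\ge\delta/2\}$, a set of size at most $4M^2/\delta^2$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^2/(4M^2))^2=\zeta$. This is impossible in a NO instance. ∎

### A.7 Proof of Theorem 3

Choose a template with $P[Z]<\gamma$ and $\widetilde P[Z]>\gamma'$. Some type has probability $p_0>0$ and conditional standard deviation $s_0>0$, since otherwise $Z=Z^{1,0}$ and $\widetilde P[Z]\le P[Z]$.

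**A central limit estimate.** Let $X_1,X_2,\dots$ be i.i.d. and bounded, with mean $m$ and variance $s^2$. For all $k,M,\eta>0$ there is $\delta>0$, independent of $K$, with the following property.

> **(CLT)** Suppose that $W\in\mathbb R^{k\times K}$ has rows of norm at most $M$ and entries of absolute value less than $\delta$. Then $W(X_1-m,\dots,X_K-m)^\top$ can be coupled with $N(0,s^2WW^\top)$ at $L^2$ distance at most $\eta$.

Otherwise, take counterexamples with $\delta\to0$ and pass to a subsequence along which $WW^\top$ converges. By Lindeberg's theorem, both sequences of laws converge weakly to the same Gaussian. Their second moments converge too, so both converge in the 2-Wasserstein distance, a contradiction.

**Parameters.** Put $Q_0=\rho(\widetilde P[Z])$, so that $\rho(\gamma')<Q_0\le1/2$. Take $M\ge1/(\lambda s_0\sqrt{p_0})$. Then take $\eta<\sqrt{Q_0/2}$ and $\delta$ so small that

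$$(1-\delta)\big(\sqrt{Q_0}-\sqrt2\eta\big)^2\ge\rho(\gamma')$$

and (CLT) holds, with $k=1$, for each of the finitely many conditional laws of the template. Take $\zeta$ and $\nu$ from Lemma 3.

**The data set.** Generate an example of class $\pm$ in $\mathbb R^{\mathcal V\times[K]}$ as follows. Draw a uniform vertex $v$ and a type $I_\pm$. Fill block $v$ with $K$ independent draws from the law of $Z_\pm$ given that type, and set the other blocks to zero.

Then replace the example by its inner products with a rational basis of $\mathcal H$. Weight vectors for the new data correspond exactly to vectors $\mathbf w\in\mathcal H$. The template and $K$ are fixed and all probabilities are rational, so each class is the uniform distribution on a multiset of polynomial size. If $\mathcal H=\{\mathbf 0\}$, the instance cannot be a YES instance, and we output two identical classes $\{-1,1\}$.

**YES instances.** For a labeling $\ell$ that satisfies every edge, the vector with $\mathbf w_v=\mathbf e_{\ell(v)}$ lies in $\mathcal H$. Its pre-activations have the laws of $Z_\pm$. Hence $P_*\le\min_{c\ge0}P[cZ]<\gamma$.

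**NO instances.** Fix $\mathbf w\in\mathcal H$ and $b\in\mathbb R$. Then $Q(\mathbf w,b)$ is the average over $v$ of $Q_v\ge0$, the same loss conditioned on the vertex $v$. There are three kinds of vertices.

- If $\|\mathbf w_v\|_2>M$, then (1), applied to the type chosen above, gives $Q_v\ge p_0\lambda^2s_0^2\|\mathbf w_v\|_2^2\ge1$.
- If $\|\mathbf w_v\|_2\le M$ and $\|\mathbf w_v\|_\infty<\delta$, put $\alpha=\sum_jw_{v,j}$ and $\beta=\|\mathbf w_v\|_2$. By (CLT), applied to each type, the pre-activations can be coupled with $Z_\pm^{\alpha,\beta}$ at $L^2$ distance at most $\eta$. Since $\sigma$ is 1-Lipschitz, (3) gives $\sqrt{Q_v}\ge\sqrt{Q_0}-\sqrt2\eta$.
- The remaining vertices have density less than $\delta$, by Lemma 3.

Thus $Q(\mathbf w,b)\ge\rho(\gamma')$ for all $\mathbf w$ and $b$. Lemma 1 gives $P_*\ge\gamma'$. ∎

### A.8 Proof of Theorem 4

Use the reduction of A.7 with $\gamma'=1-\epsilon$ and the template $Z=(Y_r,Y_{r'})$ of A.4, Step 3. This template has $\min_cP[cZ]<\gamma$ and $Q_0=1/2$. YES instances therefore have $P_*\le\gamma$.

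**Moments.** Before the restriction to $\mathcal H$, both classes have mean zero and covariance $I/|\mathcal V|$. Compute a rational orthogonal basis of $\mathcal H$ by Gram–Schmidt. Scale each basis vector by a power of two so that its squared norm lies in $[|\mathcal V|/2,\,2|\mathcal V|]$. The common covariance is then diagonal with entries in $[1/2,2]$.

**Neurons with a bias.** Consider a NO instance. A bias does not affect the variance bound for vertices of the first kind. For vertices of the second kind, the Gaussian approximations of the two classes still have the same law, so their value of $Q$ is at least $1/2$. The argument of A.7 therefore applies unchanged.

**The class $\mathcal N_{k,L}$.** Let $h=\psi(\mathbf w_1^\top\mathbf x,\dots,\mathbf w_k^\top\mathbf x)$ with $\mathbf w_j\in\mathcal H$. The normalization says that $\mathbb E_v\|\mathbf w_{j,v}\|_2^2\le1$ for each $j$. Let $W_v$ be the matrix with rows $\mathbf w_{j,v}$, and let $\Delta_v$ be the difference between the class means of $h$ given $v$. For every vertex, $|\Delta_v|\le2L\|W_v\|_F$.

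Choose $\delta$ so that (CLT) holds for this $k$. If $W_v$ meets its conditions, then both classes are within $\eta$ of $N(0,W_vW_v^\top)$, so $|\Delta_v|\le2L\eta$. By Markov's inequality and Lemma 3, the other vertices have density at most $k(M^{-2}+\delta)$. Since $\mathbb E_v\|W_v\|_F^2\le k$, the Cauchy–Schwarz inequality gives

$$|\mathbb Eh(\mathbf x_+)-\mathbb Eh(\mathbf x_-)|\le2L\eta+2Lk\sqrt{M^{-2}+\delta}.$$

Taking $M$ large, then $\eta$ small, then $\delta$ small makes this at most $\epsilon/2$. These choices are compatible with those of A.7. The bound passes to convex combinations. By Jensen's inequality, every function in $\mathcal N_{k,L}$ therefore has pairwise square loss at least $(1-\epsilon/2)^2\ge1-\epsilon$. ∎
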